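# Exactness and the Limits of Completeness in Continuous-Time Multi-Agent Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal Continuous-time Conflict-Based Search (OC-CBS) is known to solve every solvable Continuous-time Multi-Agent Path Finding (MAPF$_R$) problem optimally, provided that conflicts shorter than a fixed precision are disregarded. On unsolvable problems it may run forever. This paper removes the first restriction and shows how far the second can be removed. We assume exact arithmetic, a monotone and proper objective, open conflict relations, and finitely many conflict intervals per pair of actions. We prove that OC-CBS then returns a true optimum of every solvable problem, with no precision threshold. We add a test that also detects every unsolvable problem, except those that become solvable under every positive tolerance. For equal discs with a fixed roadmap, starts and goals, this exception affects at most one radius. At any fixed positive tolerance, a variant terminates on all problems. Finally, no algorithm is complete without tolerance. Solvability is undecidable for 16 unit discs moving at unit speed along the straight edges of a directed graph with rational coordinates, where distinct vertices may share coordinates.

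## 1. Introduction

Multi-Agent Path Finding (MAPF) asks for collision-free plans that take a group of agents to their goals, as needed in warehouses, factories and traffic systems. The classical formulation uses discrete time and point agents [1], and is commonly solved to optimality by Conflict-Based Search (CBS) [2]. The continuous-time formulation, MAPF$_R$, gives agents a shape, lets moves have arbitrary durations, and allows waits of any real length [3].

Carrying the guarantees of CBS over to MAPF$_R$ has proved difficult. Continuous-time CBS (CCBS) [3] was shown in [4] to lack a termination guarantee as described, and to discard solutions as implemented. Combrink, Roselli and Fabian [5] repaired it with a new branching rule. Their main theorem states that the resulting algorithm, OC-CBS, returns an optimal solution to every solvable problem. AOC-CBS [6] extends this to an anytime solver for a more general formulation, and [7] gives a similar guarantee for a model with asynchronous actions.

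Two gaps remain. First, the guarantees in [5, 6] are stated in a finite-precision model. Conflicts below a threshold are not counted, and the termination proof in [5] uses this to bound the progress of each branching from below. Second, neither solver is guaranteed to stop on an unsolvable problem. Walker and Sturtevant [8] observe that no complete algorithm is known for MAPF$_R$, and propose a pruning rule for rational time. Yehoshua, Felner and Stern [9] report a counterexample to the termination of that rule, and give a complete CBS for discrete time. For discs that move one at a time, feasibility is PSPACE-complete [10] and hence decidable.

This work addresses both gaps. The first two results below assume exact arithmetic and assumptions (A1)–(A3) of Section 2.1. These assumptions hold for discs on straight edges under sum-of-costs or makespan.

1. OC-CBS returns an optimal solution to every solvable problem, with no conflict disregarded (Theorem 4.4).
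2. Run alongside a finite test, it also terminates on every unsolvable problem that is not *critical*, where critical means solvable under every positive tolerance (Theorem 5.3). For equal discs, at most one radius is critical (Theorem 5.4). With a fixed positive tolerance, termination holds on all problems (Theorem 5.5).
3. No algorithm decides all problems. Solvability is undecidable for 16 equal discs with unit speed and straight directed edges, on rational and possibly coinciding vertex coordinates (Theorem 6.5).

The first result cannot be recovered by choosing a sufficiently fine fixed precision. At every fixed tolerance, the true optimal makespan can exceed the makespan achievable within that tolerance by an arbitrary factor (Corollary 6.6).

Several ideas are borrowed. The branching rule, its soundness, and the restriction to finitely many trajectories come from [5], which builds on the shifting constraints of [4]. Running a feasibility test beside CBS was suggested in [2]. Our test is related to the digitization of timed systems [11] and to decision procedures for robust hybrid systems [12, 13]. Storing a counter as a multiple of an irrational number modulo 1 follows Miller's undecidability proof for timed automata with irrational constants [14]. Such automata can enforce deadlines directly, whereas a MAPF$_R$ agent may wait at every vertex. The main work in our reduction is therefore a gadget that forbids waiting through collisions alone.

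Section 2 defines the problem and OC-CBS, and Section 3 collects preliminary results. Section 4 analyzes OC-CBS in exact arithmetic. Section 5 treats unsolvable problems, Section 6 proves undecidability, and Section 7 concludes.

## 2. Background

This section fixes the model, the guarantees of interest, and the algorithm.

### 2.1. Problem Formulation

Following [3, 5], a problem consists of a finite directed graph, a map $\mathit{coord}$ from its vertices to a metric space $\mathcal M$, finitely many agents with start and goal vertices, and a finite set of *move actions*. The map $\mathit{coord}$ need not be injective. A move $m$ traverses an edge from $\mathit{from}(m)$ to $\mathit{to}(m)$. It has a duration $m_D>0$ and a continuous motion function $m_\varphi:[0,m_D]\to\mathcal M$ joining the coordinates of these vertices. Let $D_{\min}$ and $D_{\max}$ be the least and greatest durations.

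A *plan* consists of a *trajectory* $m_1,\dots,m_n$, which is a walk from the agent's start to its goal, together with start times satisfying $x_1\ge0$ and $x_{h+1}\ge x_h+m_{h,D}$. Its *duration* is $x_n+m_{n,D}$, or $0$ if $n=0$. The closed time intervals spent at a vertex before, between and after the moves are called *stays*. A stay of positive length is a *wait*, and the last stay is infinite. A *joint plan* contains one plan per agent.

For agents $i\ne j$, let $X_{ij}\subseteq\mathcal M^2$ be the set of position pairs at which they are in conflict. A *solution* is a joint plan in which no two agents are ever in conflict. For moves $m,m'$ and a vertex $v$, define

$$U_{ij}(m,m')=\{s-s' : 0<s<m_D,\ 0<s'<m'_D,\ (m_\varphi(s),m'_\varphi(s'))\in X_{ij}\},$$

$$W_{ij}(m,v)=\{s: 0<s<m_D,\ (m_\varphi(s),\mathit{coord}(v))\in X_{ij}\}.$$

We make three assumptions.

- **(A1)** Each $X_{ij}$ is open, and the start positions are conflict-free.
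- **(A2)** Each set $U_{ij}(m,m')$ and $W_{ij}(m,v)$ has finitely many connected components.
- **(A3)** The objective $\sigma$ is a function of the plan durations. It is *monotone*, meaning non-decreasing in each duration. It is also *proper*, meaning that $\sigma\le c$ bounds every duration by some finite $B(c)$.

Openness expresses the convention of [5] that touching is allowed. It makes the components in (A2) open intervals. For discs moving at constant speed on straight edges, each set in (A2) is empty or a single interval, by convexity. Assumption (A3) is that of [5], and covers sum-of-costs and makespan.

### 2.2. Algorithmic Guarantees

An algorithm is *exact* if every joint plan it returns is an optimal solution. It is *solution complete* if it returns a solution whenever one exists. It is *complete* if, in addition, it reports unsolvability on every unsolvable problem.

By *exact arithmetic* we mean that the durations and component endpoints are available, that arithmetic operations and comparisons on them are exact, and that values of $\sigma$ can be compared. Consider discs of algebraic radius at unit speed on straight edges with algebraic coordinates, under sum-of-costs or makespan. All numbers that arise are then algebraic, so our algorithms run on a Turing machine.

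### 2.3. Optimal Continuous-time Conflict-Based Search

OC-CBS searches a binary constraint tree (CT). A node $N$ holds a finite constraint set and a joint plan $N_\Pi$. A *motion constraint* $\langle i,m,[l,r)\rangle$ forbids $i$ to start $m$ during $[l,r)$. A *vertex constraint* $\langle i,v,[l,r)\rangle$ forbids every stay of $i$ at $v$ that meets $[l,r)$. In [5], the latter is written as a constraint on waits together with motion constraints on all moves leaving $v$.

The maximal intervals during which an agent may be at $v$ are its *safe intervals* at $v$. Plans are computed by CSIPP [3, 15], which keeps the earliest arrival for each pair of a vertex and a safe interval. We use only two properties of this planner.

- **(P1)** It returns a plan of minimum duration satisfying the constraints, or reports that there is none.
- **(P2)** Each start time $x_h$ is the least permitted start time $t$ of $m_h$ such that $t$ is not before the arrival at $\mathit{from}(m_h)$, $t$ lies in the same safe interval of $\mathit{from}(m_h)$ as $x_h$, and $t+m_{h,D}$ lies in the same safe interval of $\mathit{to}(m_h)$ as $x_h+m_{h,D}$.

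Ties may be broken arbitrarily.

The root has no constraints. Each iteration selects an unexpanded node minimizing $\sigma(N_\Pi)$, and returns $N_\Pi$ if it is a solution. Otherwise an arbitrary conflict is chosen, and two children are created, each with one more constraint. Nodes in which some agent has no plan are discarded. The constraints are given by the following rule, for a fixed rational $\gamma\in(0,1)$.

**Definition 2.1 ($\delta$-BR [5]).**

- A *move-move conflict* consists of moves $m^i,m^j$ started at $t^i,t^j$, where $t^j-t^i$ lies in a component $(a,b)$ of $U_{ij}(m^i,m^j)$. The constraints are
$$\langle i,m^i,[t^i,\,t^j-a)\rangle\quad\text{and}\quad\langle j,m^j,[t^j,\,t^i+b)\rangle .$$
- A *move-wait conflict* consists of a move $m^i$ started at $t^i$ and a wait of $j$ at $v$ from $t^j$ to $t^{dep}$, where $(t^j,t^{dep})$ meets $(t^i+a,t^i+b)$ for a component $(a,b)$ of $W_{ij}(m^i,v)$. With $\delta=\min\big(\gamma(b-a),\ t^{dep}-t^i-a\big)$, the constraints are
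$$\langle i,m^i,[t^i,\,t^i+\delta)\rangle\quad\text{and}\quad\langle j,v,[t^i+a+\delta,\,t^i+b)\rangle .$$

Unlike in [5], every conflict is branched on here, however short these intervals are.

## 3. Preliminaries

We first verify the basic properties of $\delta$-BR in the exact setting. We then prove a combinatorial bound that will replace the precision assumption.

### 3.1. Sound Branching

**Lemma 3.1 (Properties of $\delta$-BR).**

1. A joint plan is a solution if and only if it has no move-move or move-wait conflict.
2. Every solution satisfies at least one of the two constraints of a branching.
3. Each of the two constraints is violated by the joint plan that was branched on.

*Proof.* (1) Either kind of conflict puts two agents in conflicting positions. Conversely, suppose two agents are in conflict at some time. If both are in a stay, go back to the later beginning of the two stays. By (A1), this is the end of a move. Thus the agents are in conflict at some time during a move of one of them, endpoints included. By openness, they are also in conflict at a time interior to that move and to a move or wait of the other agent.

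(2) If both move-move constraints are violated, the difference of the two start times lies in $(a,b)$. If both move-wait constraints are violated, then $i$ starts $m^i$ at some $t\in[t^i,t^i+\delta)$, and $j$ is at $v$ at a time in $[t^i+a+\delta,t^i+b)\subseteq(t+a,t+b)$. In both cases the agents are in conflict.

(3) All four intervals are non-empty, and each motion constraint begins at the current start time. The vertex constraint meets $[t^j,t^{dep}]$, since $t^i+a+\delta\le t^{dep}$ and $t^j<t^i+b$. ∎

By (P1) and monotonicity, $\sigma(N_\Pi)$ does not decrease along a branch, and it is a lower bound for all solutions satisfying the constraints of $N$. Together with Lemma 3.1(2), this gives the usual invariant.

> **(I)** For every solution $\Pi$, at every iteration, some unexpanded node $N$ has $\sigma(N_\Pi)\le\sigma(\Pi)$.

### 3.2. Labelled Sequences

The next lemma is in the spirit of the cycle argument for the Bellman–Ford algorithm.

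**Lemma 3.2 (Bounded length).** Let $K\subset\mathbb R$ be finite, $B\ge0$ and $p\in\mathbb N$. Consider sequences of pairs (label, value) in which

- at most $p$ labels occur, and all values lie in $[0,B]$;
- each value minus the preceding value belongs to $K$;
- the values carrying any one label are strictly increasing.

There is a bound $L_p<\infty$ on the length of all such sequences.

*Proof.* We use induction on $p$, with $L_0=0$. Fix a label of the sequence. Its occurrences cut the rest of the sequence into pieces with at most $p-1$ labels, each of length at most $L_{p-1}$.

Between consecutive occurrences of the fixed label, the value therefore increases by a positive sum of at most $L_{p-1}+1$ elements of $K$. There are finitely many such sums. Let $\kappa>0$ be the least, taking $\kappa=1$ if there is none. The label occurs at most $\lfloor B/\kappa\rfloor+1$ times, so $L_p=(\lfloor B/\kappa\rfloor+2)(L_{p-1}+1)$ suffices. ∎

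## 4. OC-CBS in Exact Arithmetic

In exact arithmetic, a branching may delay an agent by a very small amount. We must therefore rule out an infinite sequence of ever smaller delays. Section 4.1 shows that start times derive from earlier ones by adding constants from a finite set. Section 4.2 shows that they are monotone within finitely many classes. Section 4.3 combines these facts with Lemma 3.2.

### 4.1. The Origin of Start Times

**Lemma 4.1 (Derivation of start times).** There is a finite set $K$, depending only on the problem and $\gamma$, with the following property. Every non-zero start time in $N_\Pi$ equals $x+\kappa$ with $\kappa\in K$, where $x$ is the start time of the preceding move of the same plan, or a start time in the joint plan of a proper ancestor of $N$.

*Proof.* The right endpoint of a constraint in Definition 2.1 is one of
$$t^j-a,\qquad t^i+b,\qquad t^i+\gamma(b-a),\qquad t^{dep}-a .$$
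The last case occurs only for finite $t^{dep}$, which is then the start time of the next move of $j$. By (A2), each right endpoint is therefore a start time at the node branched on, plus an element of a fixed finite set $K_0$.

Now consider a start time $x_h$. If it equals the arrival time at $\mathit{from}(m_h)$, it is $0$ or $x_{h-1}+m_{h-1,D}$. Otherwise, slightly earlier times also belong to the current stay, and by (P2) they must fail one of the two remaining conditions. Hence either $x_h$ is the right endpoint of a motion constraint, or $x_h+m_{h,D}$ is the right endpoint of a vertex constraint. We may take $K$ to consist of the elements of $K_0$, the durations, and the elements of $K_0$ minus a duration. ∎

### 4.2. Monotonicity of Start Times

Let $\lambda>0$ be $1-\gamma$ times the least length of a component of any $W_{ij}(m,v)$, with $\lambda=1$ if there is none. Every vertex constraint has length at least $\lambda$. Consequently, two permitted times at a vertex that differ by less than $\lambda$ lie in the same safe interval.

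The *signature* of a plan consists of its agent, its trajectory, and the integers $\lfloor x_h/\lambda\rfloor$.

**Lemma 4.2 (Monotonicity).** Let $N'$ be $N$ or a descendant of $N$. If plans $\pi\in N_\Pi$ and $\pi'\in N'_\Pi$ have the same signature, their start times satisfy $x_h\le x'_h$ for all $h$.

*Proof.* Both plans satisfy the constraints of $N$, and $|x_h-x'_h|<\lambda$. Under these constraints, their $h$-th moves therefore leave from the same safe interval and arrive in the same safe interval. By induction on $h$, the time $x'_h$ is not before the arrival of $\pi$ at $\mathit{from}(m_h)$. Thus $x'_h$ is one of the times over which (P2) minimizes at $N$. ∎

### 4.3. Exactness and Solution Completeness

**Theorem 4.3 (Finitely many nodes below any bound).** Assume (A1)–(A3) and exact arithmetic. For every $c<\infty$, OC-CBS expands only finitely many nodes with $\sigma(N_\Pi)\le c$, whether or not the problem is solvable.

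*Proof.* These nodes form a binary subtree of the CT. Suppose it is infinite. By König's lemma, it contains an infinite path $N^1,N^2,\dots$ from the root. All plans on this path have duration at most $B=B(c)$, and thus at most $B/D_{\min}$ moves. So only finitely many signatures occur.

An *event* is the $h$-th move of some plan in some $N^n_\Pi$. Its *value* is its start time. Its *label* is the pair consisting of the plan's signature and $h$. The number $p$ of labels is finite.

Take any event, and apply Lemma 4.1 repeatedly. Each application decreases $n$, or keeps $n$ and decreases $h$, so we reach an event of value $0$. Read forwards, this chain has non-decreasing $n$, and its successive differences lie in $K$. By Lemma 4.2, the values of each label are non-decreasing along it.

Whenever the same pair (label, value) occurs twice, delete everything after its first occurrence up to and including its second. This preserves the first and last values, and the differences remain in $K$. When no repetition is left, the chain satisfies the hypotheses of Lemma 3.2.

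Every event's value is therefore a sum of at most $L_p$ elements of $K$. Hence only finitely many start times, and only finitely many plans, occur on the path.

On the other hand, the step from $N^n$ to $N^{n+1}$ adds a constraint that one agent's plan in $N^n_\Pi$ violates, by Lemma 3.1(3). That agent never has this plan again on the path. So infinitely many different pairs of an agent and a plan occur, a contradiction. ∎

**Theorem 4.4 (OC-CBS correctness).** Under (A1)–(A3) and exact arithmetic, OC-CBS is exact and solution complete. In particular, every solvable problem has an optimal solution.

*Proof.* Let $\Pi$ be any solution. By (I), there is always a node to select, and every selected node has objective value at most $\sigma(\Pi)$. By Theorem 4.3 the search stops, and it returns a solution of value at most $\sigma(\Pi)$. Since $\Pi$ was arbitrary, the returned solution is optimal. ∎

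## 5. Detecting Unsolvable Problems

We next construct a finite test whose failure certifies unsolvability. We then determine which unsolvable problems escape it.

### 5.1. Solutions with Tolerance

**Definition 5.1 ($\varepsilon$-solution).** A joint plan is an *$\varepsilon$-solution* if the following hold for all agents $i\ne j$ and every move $m$ started by $i$ at a time $t$.

- **(a)** If $j$ starts $m'$ at $t'$, and $(a,b)$ is a component of $U_{ij}(m,m')$, then $t'-t\le a+\varepsilon$ or $t'-t\ge b-\varepsilon$.
- **(b)** If $j$ waits at $v$ from $t'$ to $t''$, and $(a,b)$ is a component of $W_{ij}(m,v)$, then $t''\le t+a+\varepsilon$ or $t'\ge t+b-\varepsilon$.

A problem is *critical* if it has no solution but has an $\varepsilon$-solution for every $\varepsilon>0$.

The $0$-solutions are exactly the solutions. In an $\varepsilon$-solution, every conflict has an unsafe interval or a collision interval, in the terminology of [5], of length at most $\varepsilon$. These are the kind of conflicts that the finite-precision model disregards.

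### 5.2. A Finite Test

Rounding start times directly can make consecutive moves of an agent overlap. We avoid this by first stretching time slightly. For rational $\varepsilon>0$, fix a rational $g>0$ with $g(1+D_{\max}/D_{\min})\le\varepsilon$.

**Lemma 5.1 (Rounding).** A solvable problem has an $\varepsilon$-solution in which all start times are multiples of $g$.

*Proof.* Take a solution, and let $\mu=g/D_{\min}$. Replace every start time $x$ by $\rho(x)=g\lfloor(1+\mu)x/g\rfloor$. The result is a joint plan, since
$$\rho(x_{h+1})-\rho(x_h)>(1+\mu)m_{h,D}-g\ge m_{h,D}.$$
Moreover, if $x-x'\le\kappa$ and $\kappa\le D_{\max}$, then
$$\rho(x)-\rho(x')<(1+\mu)\kappa+g\le\kappa+\varepsilon. \tag{1}$$

The original solution satisfies (a) with $\varepsilon=0$. It also satisfies (b) with $\varepsilon=0$ for all stays, including those of length zero. We check that each alternative that holds has the form $x-x'\le\kappa\le D_{\max}$ for two start times $x,x'$.

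This is clear in (a). If the first alternative of (b) holds, then $t''$ is finite and so is a start time. If the second holds, then $t'>0$, so $t'=x'+m'_D$ for the preceding move $m'$ of $j$. The inequality then reads $t-x'\le m'_D-b$.

By (1), each of these alternatives holds up to $\varepsilon$ after rounding. ∎

**Lemma 5.2 (The test).** There is a terminating procedure $\mathrm{Test}(\varepsilon)$ that returns an $\varepsilon$-solution with all start times in $g\mathbb Z$ if one exists, and fails otherwise.

*Proof.* Build a joint plan tick by tick. At each multiple of $g$, every agent that is at a vertex either starts an outgoing move or stays until the next tick.

Whether (a) and (b) hold for a move started at $t$ depends only on the actions that meet the window $[t-\varepsilon,\,t+D_{\max}+\varepsilon]$. Of the waits, only the part inside this window matters.

Let the search state record the actions during the last $H=D_{\max}+2\varepsilon+g$ time units, or since time $0$ if that is shorter. Times are recorded relative to the current tick, and waits are clipped to this period. Moves start on the grid and have finitely many durations, so there are finitely many states.

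Check each move at the first tick at which its window has elapsed. Accept when all agents have been waiting at their goals for $H$ time units. This is reachability in a finite graph. ∎

### 5.3. Completeness Outside the Critical Problems

Let OC-CBS$^+$ alternate between computation steps of OC-CBS and of the sequence $\mathrm{Test}(1),\mathrm{Test}(1/2),\mathrm{Test}(1/4),\dots$. It returns a solution when OC-CBS does. It reports unsolvability when a test fails or OC-CBS runs out of nodes.

**Theorem 5.3 (OC-CBS$^+$ correctness).** Under (A1)–(A3) and exact arithmetic, OC-CBS$^+$ terminates on every problem that is not critical. Whenever it terminates, it returns an optimal solution or correctly reports unsolvability.

*Proof.* A report of unsolvability is correct by Lemma 5.1 and (I). Solvable problems are covered by Theorem 4.4. An unsolvable problem that is not critical has no $\varepsilon$-solution for all sufficiently small $\varepsilon$, so some test fails. ∎

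**Theorem 5.4 (At most one critical radius).** Fix the graph, the moves, the starts and the goals, and let the agents be discs of a common radius $r$ in the plane. Among the radii for which (A1) and (A2) hold, at most one gives a critical problem.

*Proof.* It suffices to show that if $r$ is critical, then the problem is solvable for every $r'<r$.

By uniform continuity, choose $0<\Delta\le D_{\min}$ such that no agent can move farther than $r-r'$ within time $\Delta$. Take an $\varepsilon$-solution for radius $r$, with $\varepsilon<\Delta/3$. Suppose that agents $i$ and $j$ are at distance less than $2r'$ at some time. As in Lemma 3.1(1), we may assume that this time belongs to a move $m$ of $i$, started at $t$.

Choose an interval $I$ of length $\Delta$ that contains this time and lies within the move. Every position of $i$ during $I$ is at distance less than $2r$ from every position of $j$ during $I$. Since $\Delta\le D_{\min}$, agent $j$ changes action at most twice in the interior of $I$. So some open subinterval $I'$ of length $\Delta/3$ lies within a single action of $j$.

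If that action is a move $m'$ started at $t'$, then $U_{ij}(m,m')$ contains the open interval of radius $\Delta/3$ around $t'-t$. This violates (a). If it is a wait at $v$, then $I'$ lies both in the wait and in $t+W_{ij}(m,v)$. This violates (b).

Hence the joint plan is a solution for radius $r'$. ∎

In a finite-precision model, the exception disappears.

**Theorem 5.5 (Termination at fixed tolerance).** Assume (A1)–(A3) and exact arithmetic, and let $\varepsilon>0$ be rational. There is an algorithm that terminates on every problem and does one of the following:

- correctly reports that there is no solution;
- returns an optimal solution;
- returns an $\varepsilon$-solution whose objective value is less than that of every solution, if there are any.

*Proof.* Run $\mathrm{Test}(\varepsilon)$, and report unsolvability if it fails. Otherwise let $c$ be the objective value of its output. Run OC-CBS until it returns a solution or has no unexpanded node of value at most $c$. One of these happens by Theorem 4.3. In the first case the solution is optimal. In the second, (I) shows that every solution has value greater than $c$, and we return the output of the test. ∎

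## 6. The Impossibility of Completeness

We now show that no algorithm can settle all critical problems. The construction uses three *runners* that circle three squares. Section 6.2 shows that four *escorts* on each square prevent its runner from ever waiting. The time differences between the runners can then store two counters. Section 6.3 shows how collisions test these differences, and Section 6.4 assembles the reduction.

Throughout, agents are discs of radius $\sqrt2$ moving at unit speed on straight edges. Two agents are in conflict when their squared distance is less than $8$. In particular, agents at $\ell_1$-distance at least $4$ are not in conflict. We put $\alpha=\sqrt2/5$.

### 6.1. Counter Automata

A *counter automaton* is a finite directed graph with an initial state and a different final state. The final state has no outgoing transitions. There are two counters $n_1,n_2\in\mathbb Z$, initially $0$. Each transition is labelled $\mathrm{inc}_k$, $\mathrm{dec}_k$ or $\mathrm{zero}_k$, for $k\in\{1,2\}$. The first two add $1$ and $-1$ to $n_k$. The last is enabled only if $n_k=0$. There is no test for being non-zero.

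**Lemma 6.1 (Counter automata).** It is undecidable whether a counter automaton can reach its final state.

*Proof.* We use Minsky's theorem that halting is undecidable for deterministic machines with two non-negative registers, initially zero, and with increment and test-and-decrement instructions [16]. As in [16], register values $e,f$ are encoded by $n_1=2^e3^f$, with $n_2=0$.

For integers $u,v\ge1$ and $r\ge0$, let $T(u,v,r)$ be the following routine.

1. Subtract $r$ from $n_1$.
2. Any number of times, subtract $u$ from $n_1$ and increment $n_2$. Then apply $\mathrm{zero}_1$.
3. Any number of times, decrement $n_2$ and add $v$ to $n_1$. Then apply $\mathrm{zero}_2$.
4. Add $r$ to $n_1$.

It can be completed exactly when $n_1=un+r$ for an integer $n\ge0$. It then leaves $n_1=vn+r$ and $n_2=0$.

For the register with prime $p\in\{2,3\}$, an increment is $T(1,p,0)$. The decrement branch of a test is $T(p,1,0)$, and the zero branch is a choice among $T(p,p,r)$ with $0<r<p$. After an initial $\mathrm{inc}_1$, the automaton simulates the machine. ∎

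### 6.2. A Runner That Cannot Wait

Let $Q$ be the boundary of the square with corners
$$Q_0=(5,-2),\quad Q_1=(10,-2),\quad Q_2=(10,3),\quad Q_3=(5,3),$$
indexed modulo $4$. The directed cycle $Q_0Q_1Q_2Q_3$ is a component of the graph. An escort starts at each corner, and its goal is the opposite corner.

The runner moves in a separate component. Its route is made of *laps*, which are closed polygonal paths from $(10,-2)$ through the following points and back to $(10,-2)$.

| Lap | Points | Length |
|---|---|---|
| wide, with rational $y\in[0,1]$ | $(10+y,-2),\ (10+y,3),\ (5,3),\ (5,-2)$ | $20+2y$ |
| probe | $(10,3),\ (4,3),\ (4,-2)$ | $22$ |
| kinked | $(10,0),\ (\frac{51}5,\frac15),\ (\frac{53}5,\frac15),\ (\frac{53}5,3),\ (5,3),\ (5,-2)$ | $\frac{104}5+\alpha$ |

A wide lap with $y=0$ is called *plain*. A *course* consists of the *entry* from $(-2,-2)$ to $(10,-2)$, finitely many laps beginning with a plain one, and the *exit* from $(10,-2)$ to $(14,-2)$. Its vertices are its two ends, its turning points, and the first point of the exit.

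Cut a course into *passes* $0,\dots,J$, where pass $j$ runs alongside the side $Q_jQ_{j+1}$. Here $J$ is a multiple of $4$. Let $V_j$ be the vertex between passes $j$ and $j+1$. On pass $j$ we use coordinates $(\xi,\eta)$, where $\xi$ is measured along the side from $Q_j$ and $\eta$ is measured outwards. There are two kinds of pass.

- On a *straight* pass, $\eta\in[0,1]$ is constant. Let $A_j$ be its point with $\xi=2$, and let $B_j=C_j$ be its point with $\xi=3$. Put $\beta_j=2-\eta$.
- A *kinked* pass starts at $Q_j$ and visits $A_j=(2,0)$, $B_j=(\frac{11}5,\frac15)$ and $C_j=(\frac{11}5,\frac35)$. It then continues with $\eta=\frac35$. Put $\beta_j=\frac15$.

Call the closed part of the course from $B_j$ to $A_{j+1}$ the *$j$-th bend*. Every vertex, except the start and the two ends of the exit, lies on a bend.

Let $p$ be the final value of $\eta$ on pass $j$, and $q$ the initial value on pass $j+1$. In *corner coordinates*, $Q_{j+1}$ is the origin, the incoming side is $[-5,0]\times\{0\}$, and the outgoing side is $\{0\}\times[0,5]$. Then
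$$V_j=(q,-p),\qquad A_{j+1}=(q,2),\qquad B_j=(-2,-p)\ \text{ or }\ B_j=(-\tfrac{14}5,-\tfrac15),$$
according to whether pass $j$ is straight or kinked. In both cases,
$$\text{the $j$-th bend has length } 6+q-\beta_j. \tag{2}$$

Positions on $Q$ are measured by counterclockwise arc length. They are lifted continuously to $\mathbb R$, with the corners at multiples of $5$.

**Lemma 6.2 (No waiting).** In any solution in which the runner follows a course, it does not wait on any bend.

*Proof.* Use corner coordinates for the $j$-th bend, with position $0$ at the origin, and write $\beta=\beta_j$. Let the runner arrive at $B_j$ at time $t$.

Every point of $Q$ with position in $[-2,\beta)$ is in conflict with $B_j$. Indeed, on the incoming side the squared distance is at most $5$ for a straight pass, and at most $197/25$ for a kinked one. On the outgoing side it increases with the position and equals $8$ at $\beta$. We may therefore number the escorts and lift their positions so that
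$$\beta\le\theta_1(t)<\theta_2(t)<\theta_3(t)<\theta_4(t)<18 .$$
The functions $\theta_a$ are non-decreasing, and their order is the same at all times.

We claim that for $a\le3$, every integer $n$, and every time $s$,
$$\theta_a(s)\ge5n+3\quad\Longrightarrow\quad\theta_{a+1}(s)\ge5n+7. \tag{3}$$
If $\theta_a(0)\ge5n+3$, this holds because the escorts start at distinct corners. Otherwise $\theta_a$ equals $5n+3$ at some time not after $s$. All positions in $[5n+3,5n+7)$ are then in conflict with escort $a$, so escort $a+1$ is already beyond them. This proves (3).

An escort cannot stop between corners. Hence $\theta_1\ge3$ at time $t+3-\beta$, and (3) gives $\theta_2\ge7$. One time unit later, $\theta_2\ge8$, and so $\theta_3\ge12$. After one more, $\theta_3\ge13$, and so $\theta_4\ge17$. It follows that, for $0<\zeta<\frac15$,
$$\theta_4(t+6+q-\beta+\zeta)\ge18+q+\zeta .$$
Thus escort $4$ visits the point $Z=(q-2+\zeta,0)$ at some time in $[t,\ t+6+q-\beta+\zeta]$.

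Suppose the runner waits on the bend. By (2), it is on the bend throughout this time interval if $\zeta$ is small enough. Every point $(x,y)$ of the bend has $-\frac{14}5\le x\le q\le1$ and $|y|\le2$. Its horizontal distance from $Z$ is therefore less than $2$, and its vertical distance is at most $2$. So the runner is in conflict with escort $4$, a contradiction. ∎

**Lemma 6.3 (Escort schedule).** Let the runner start at time $0$ and follow a course without waiting. Then the escorts have plans for which these five agents are never in conflict.

*Proof.* For $0\le j\le J$, let $d_j$ be the time at which the runner is at $B_j$, minus $\beta_j$. Put $d_{-1}=3$. By (2), for $0\le j<J$, the runner is

$$\text{at $V_j$ at time } d_j+4+q-p,\qquad\text{and at $A_{j+1}$ at time } d_j+6+q. \tag{4}$$

The second statement also holds for $j=-1$, with $q=0$. Hence $d_{j+1}-d_j$ equals $5+2q$ if pass $j+1$ is straight, and $\frac{29}5+\alpha$ if it is kinked. In both cases it is at least $5$.

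Let escort $a\in\{1,2,3,4\}$ start at $Q_{a-1}$, and leave $Q_{j+a}$ at time $d_j+a-1$ for $j=-1,\dots,J$. It makes $J+2$ moves, and so ends at its goal.

Lift the positions so that $\theta_a(0)=5(a-1)$. Then $\theta_{a+1}(t+1)=\theta_a(t)+5$, and so $4\le\theta_{a+1}-\theta_a\le5$ at all times. The $\ell_1$-distance between two points of $Q$ is at least the minimum of $5$ and their distance along $Q$. The escorts are therefore never in conflict with each other.

Let $\theta$ be the lifted position of the point of $Q$ nearest to the runner, with $\theta(0)=0$. Let $o$ be the runner's $\ell_1$-distance to that point. The $\ell_1$-distance from the runner to escort $a$ is at least
$$o+\min(5,\ \theta_a-\theta,\ \theta+20-\theta_a). \tag{5}$$
Once the runner is at its goal, $o=4$ and there is no conflict. Before that, consider
$$F_1=\theta_1-(\theta-o),\qquad F_4=(\theta+o)+20-\theta_4 .$$
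By (5), there is no conflict at times when both are at least $4$.

*The function $F_4$.* By (4), $F_4=4$ at each $A_j$. From $V_{j-1}$ to $A_j$, escort $4$ is moving and $\theta+o$ grows at rate at most $1$, so $F_4$ does not increase. The same holds on pass $0$ from time $6$ until $A_0$. Before time $6$ we have $\theta_4=15$, so $F_4\ge5$. From $A_j$ to the end of pass $j$, the quantity $\theta+o$ grows at rate at least $1$, so $F_4$ does not decrease. Thus $F_4\ge4$ throughout.

*The function $F_1$.* Direct substitution gives $F_1=4$ at each $C_j$. From $C_j$ to $V_j$, escort $1$ is moving by (4), and $\theta-o$ grows at rate at most $1$. So $F_1$ does not decrease. On the last pass the same holds until escort $1$ stops, after which $F_1\ge5$. On a straight pass before $C_j$, the quantity $\theta-o$ grows at rate exactly $1$, so $F_1$ does not increase. Thus $F_1\ge4$, except possibly on a kinked pass before $C_j$.

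*A kinked pass before $C_j$.* Here $\theta_1\ge\theta$, so escorts $2$, $3$ and $4$ are clear of the runner by (5). It remains to consider escort $1$.

Escort $1$ leaves $Q_j$ four time units before the runner does. It leaves $Q_{j+1}$ at time $d_j$, which is after the runner passes $A_j$, since $\alpha>\frac15$. Up to $A_j$, their $\xi$-coordinates therefore differ by at least $3$.

From $A_j$ to $C_j$, escort $1$ has $\xi=5$ and $\eta=-\max(0,t-d_j)$. Let $X$ and $Y$ be the differences between the two agents in $\xi$ and in $\eta$. At $s\in[0,\alpha]$ time units before $B_j$,
$$X=\frac{14}5+\frac s{\sqrt2},\qquad Y\ge\frac25-s-\frac s{\sqrt2}.$$
From $B_j$ to $C_j$, we have $X=\frac{14}5$ and $Y\ge\frac25$. In both cases $7X+Y\ge20$. By the Cauchy–Schwarz inequality, $X^2+Y^2\ge400/50=8$. ∎

### 6.3. Interaction Between Runners

For $k=1,2,3$, let *unit $k$* be a copy of this construction, rotated about the origin by $k\cdot90^\circ$. Unit $4$ is unrotated. It has no escorts, and its runner has a single edge, from $(-2,-2)$ to $(10,-2)$. The units have disjoint vertex sets and contain $16$ agents in total. Unit indices are taken modulo $4$.

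**Lemma 6.4 (Synchronization and probes).**

1. In every solution, the four runners start simultaneously.
2. Suppose the runners start simultaneously, and runners $1,2,3$ follow courses without waiting before their exits. Then agents of different units come into conflict if and only if, for some $k\in\{1,2\}$, runner $k$ begins a probe at a time $s$ and runner $k+1$ begins one at a time $s'$ with $|s-s'-5|<1$.

*Proof.* We work in the unrotated coordinates of unit $k$. A point $(x',y')$ of unit $k+1$ then appears at $(-y',x')$.

(1) Two time units after starting, runner $k$ is at $(0,-2)$. If runner $k+1$ started later, it is then at $(2,y)$ with $-2\le y<0$, which is a conflict. So runner $k+1$ starts no later than runner $k$. Going around the four units gives equality.

(2) Let the runners start at time $0$. Until time $12$, they are rotated copies of one point of norm at least $2$, so their mutual distances are at least $\sqrt8$. The other squares of the construction bound
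$$[-3,2]\times[5,10],\qquad[-10,-5]\times[-3,2],\qquad[-2,3]\times[-10,-5],$$
all of which are at distance at least $3$ from the entry of runner $k$.

The escorts at all times, and the runners from time $12$ on, lie in the box $[4,14]\times[-2,3]$ of their own unit. The boxes of opposite units are at distance $8$. For a point $(x,y)$ of unit $k$ and a point $(x',y')$ of unit $k+1$, the $\ell_1$-distance is at least $(x-y)+(x'+y')$.

We have $x-y\ge2$, except for a probing runner within one time unit of its visit to $(4,3)$. That visit is at time $T=s+11$, and near it $x-y=1+|t-T|$. Likewise $x'+y'\ge3$, except for a probing runner within one time unit of its visit to $(4,-2)$. That visit is at time $T'=s'+16$, and near it $x'+y'=2+|t-T'|$.

An $\ell_1$-distance below $4$ requires both exceptions at once, together with $|t-T|+|t-T'|<1$. Hence it requires $|T-T'|<1$.

Conversely, suppose $|T-T'|<1$. At time $\max(T,T')$, the two runners are $2$ apart horizontally and $1+|T-T'|<2$ apart vertically, so they are in conflict. Finally, $T-T'=s-s'-5$, and unit $4$ never probes. ∎

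### 6.4. The Reduction

For $D\ge250$ with $D\in\mathbb Q$ or $D\in\mathbb Q+\alpha$, let $\mathrm{Idle}(D)$ be a sequence of laps of total length $D$ that begins with a plain lap and contains no probe. Such a sequence can be computed. Use one kinked lap if $D\notin\mathbb Q$, and note that $n$ wide laps realize every rational length in $[20n,22n]$. These intervals cover $[200,\infty)$.

For rational $c$ with $|c|\le10$, let $\mathrm{Probe}(c)$ consist of $\mathrm{Idle}(500+c)$, a probe, and $\mathrm{Idle}(478-c)$. Its length is $1000$.

The runners execute their laps in *slots*. In a slot, a runner performs $\mathrm{Idle}(1000)$ unless stated otherwise. For $k\in\{1,2\}$, let $z_k$ be the time at which runner $k$ begins its current slot, minus the time at which runner $k+1$ begins the corresponding slot. We use three kinds of slot.

- $\mathrm{Add}(k,\delta)$, for $\delta\in\{\alpha,\alpha-1\}$: runners $1,\dots,k$ perform $\mathrm{Idle}(1000+\delta)$. This adds $\delta$ to $z_k$, and leaves the other difference unchanged.
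- $\mathrm{Sub}(k,\delta)$: runners $k+1,\dots,3$ do so instead. This subtracts $\delta$ from $z_k$.
- $\mathrm{Avoid}(k,c)$: runner $k$ performs $\mathrm{Probe}(5-c)$, and runner $k+1$ performs $\mathrm{Probe}(0)$. By Lemma 6.4, these two probes conflict exactly when $|z_k-c|<1$.

Take a counter automaton. Replace each increment and decrement by two parallel transitions, one for each $\delta\in\{\alpha,\alpha-1\}$. For a transition $e$ leaving a state $u$, each runner has a *block* of slots in two parts.

1. *Agreement.* There is one slot for every $k\in\{1,2\}$ and every ordered pair $(e',e'')$ of distinct transitions leaving $u$, in an order depending only on $u$. In this slot, runner $k$ performs $\mathrm{Probe}(5)$ if $e=e'$, and runner $k+1$ performs $\mathrm{Probe}(0)$ if $e=e''$.
2. *Operation.* For $\mathrm{inc}_k$ or $\mathrm{dec}_k$, the slots are $\mathrm{Add}(k,\delta)$ or $\mathrm{Sub}(k,\delta)$, respectively, followed by $\mathrm{Avoid}(k,\frac32)$ and $\mathrm{Avoid}(k,-\frac32)$. For $\mathrm{zero}_k$, they are $\mathrm{Avoid}(k,1)$ and $\mathrm{Avoid}(k,-1)$.

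The component of each of the runners $1,2,3$ has one vertex at $(10,-2)$ for every state. The entry leads to the initial state, and the exit leaves the final state. For each transition, a directed path with new inner vertices traces that runner's block. Every block begins with a plain lap, so every walk from the start to the goal is a course.

**Theorem 6.5 (Undecidability of MAPF$_R$).** It is undecidable whether a MAPF$_R$ problem has a solution. This holds for $16$ discs of radius $1$ moving at unit speed along the straight edges of a directed graph with rational vertex coordinates, where distinct vertices may share coordinates. It also holds with radius $\sqrt2/4$, the radius used in the experiments of [5].

*Proof.* The problem above is computable from the automaton, and all its coordinates are rational. The similarity $(x,y)\mapsto\frac12(x-y,x+y)$ changes the radius from $\sqrt2$ to $1$, and scaling by $\frac14$ changes it to $\sqrt2/4$. Both maps preserve rationality and, after rescaling time, solvability. By Lemma 6.1, it suffices to show that the problem is solvable exactly when the automaton can reach its final state.

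*Suppose there is a solution.* By Lemmas 6.2 and 6.4(1), the runners start together and do not wait before their exits. We show the following by induction on the number of completed blocks. The three runners have followed the same valid run of the automaton, and its counter values satisfy
$$|z_k|\le\tfrac12,\qquad z_k\equiv n_k\alpha\pmod 1,\qquad k=1,2. \tag{6}$$
Initially $z_1=z_2=0$.

If the current state is not final, each runner must take another block. Suppose runners $k$ and $k+1$ chose different transitions $e'$ and $e''$. Both would then probe in the agreement slot for $k$ and $(e',e'')$. Since $|z_k|<1$, this would be a conflict. So all three runners choose the same transition.

For an increment or decrement, the first operation slot preserves the congruence in (6) and leaves $|z_k|<\frac32$. The next two slots exclude $z_k\in(\frac12,\frac52)$ and $z_k\in(-\frac52,-\frac12)$. Thus (6) holds again.

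For $\mathrm{zero}_k$, the two slots exclude $(0,2)$ and $(-2,0)$, so $z_k=0$. Since $\alpha$ is irrational, $n_k=0$, and the transition is enabled.

Plans are finite, so the run reaches the final state.

*Suppose the automaton has a run to its final state.* Let all runners start at time $0$ and never wait, with runners $1,2,3$ following this run. At each increment or decrement, one of the two values of $\delta$ keeps $|z_k|\le\frac12$, and we choose that value. Then (6) holds throughout. In particular, $z_k=0$ whenever $n_k=0$.

At most one runner probes in each agreement slot. In each slot $\mathrm{Avoid}(k,c)$ we have $|z_k-c|\ge1$. Probes belonging to different slots begin more than $900$ time units apart. By Lemma 6.4(2), there is no conflict between units. Lemma 6.3 supplies plans for the escorts with no conflict within a unit. This is a solution. ∎

**Corollary 6.6 (No complete solver).** For the class of problems in Theorem 6.5:

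1. No algorithm is complete.
2. No computable function of the problem bounds the optimal makespan of the solvable problems.
3. For every rational $\varepsilon>0$ and every $C$, some solvable problem has an optimal makespan more than $C$ times the makespan of one of its $\varepsilon$-solutions.

*Proof.* Statement (1) is Theorem 6.5.

For (2), suppose such a bound $c$ could be computed. Run OC-CBS with the makespan objective, until it returns a solution or has no unexpanded node of value at most $c$. By Theorem 4.3 and (I), this decides solvability, a contradiction.

For (3), $\mathrm{Test}(\varepsilon)$ always terminates, and it returns an $\varepsilon$-solution of every solvable problem. If (3) failed, a fixed multiple of that $\varepsilon$-solution's makespan would give a computable bound, contrary to (2). ∎

## 7. Conclusions

Under (A1)–(A3) and exact arithmetic, OC-CBS is exact and solution complete without a precision threshold. With a finite test run alongside it, it also recognizes every unsolvable problem that is not critical. At a fixed positive tolerance, a variant always terminates. These guarantees cannot be extended to full completeness, because solvability is undecidable already for 16 equal discs.

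Our results concern termination and correctness, and we make no claim about practical runtime. The reduction uses directed edges and vertices with coinciding coordinates. We leave open whether solvability remains undecidable on undirected graphs, with pairwise distinct coordinates, or with fewer agents.
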